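# The Shortest Predefined Time for Collision-Free Target Localization and Circumnavigation using Quantized Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short a deadline can be predefined for localizing and circumnavigating a stationary planar target when bearings have finite resolution. The agent is a deterministic single integrator that must never touch the target. Its sensor reports which of finitely many fixed sectors contains the bearing, and the widest sector has angle $\alpha\le\pi/2$. The radial speed is unrestricted. The tangential speed is at most $K(\rho)$, where $K$ is continuous and nondecreasing and $\rho$ is a polygonal version of the unknown initial distance. We prove that the infimum of the achievable predefined times is exactly $c\int_0^\infty \mathrm dl/K(l)$. Here $c=\sin\alpha$ if the speed is measured across the true line of sight, and $c=\sin(\alpha/2)$ if it is measured across the reported one. In particular, a constant tangential gain admits no predefined time, whatever the estimator. A four-leg maneuver comes arbitrarily close to the bound and localizes the target exactly. For equal sectors it is also optimal for each individual target, up to an additive constant. For arbitrary bearing errors of size at most $\epsilon<\pi/4$ and any positive tolerance, the formula with $\alpha=2\epsilon$ is correct within a factor $1/\cos2\epsilon$.

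## I. INTRODUCTION

An agent that must orbit an uncooperative target first has to find out where the target is. If it senses only direction, it learns the range by moving across the line of sight. Estimation and motion are therefore inseparable in the *Bearing-only Target Localization and Circumnavigation* (BoTLC) problem.

Deghat et al. [1] paired a target estimator with a controller of the form
$$
u=f\,\varphi+k_\omega\bar\varphi, \tag{1}
$$
where $\varphi$ is the measured bearing, $\bar\varphi$ is perpendicular to it, $f$ depends on the estimate, and $k_\omega$ is constant. Later designs introduced scalar estimators [2], [3], finite-time convergence [4], and fixed-time convergence [5]. Sui and Deghat [6] gave a design of the form (1) whose settling time is chosen in advance. Their analysis assumes exact bearings and an initial estimate within one orbit radius of the target.

In [6], the radial speed grows rapidly with distance while the tangential speed stays constant. This is reasonable for exact bearings, since an arbitrarily short sidestep then reveals the range. A real sensor, however, resolves only finitely many directions. This raises a question: *with such a sensor and no prior knowledge of the range, what is the shortest deadline that a given tangential speed can guarantee?*

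The closest studies address different questions. Localization time under bearing errors is analyzed for a greedy strategy in [7] and optimized numerically in [8]. The order of magnitude of the travel needed to reach a target from angular hints is studied in [9]. Robustness and gain limitations of prescribed-time systems appear in [10], [11]. To our knowledge, no optimal deadline has been established for BoTLC. We make three contributions.

- We find the optimal deadline exactly, among all deterministic collision-free controllers, for every sensor with fixed sectors no wider than $\pi/2$. It is finite if and only if $\int_0^\infty \mathrm dl/K(l)<\infty$, which excludes every controller of the form (1).
- We give an algorithm that approaches this deadline and has zero final error despite quantization. For equal sectors, no admissible controller beats it on any target by more than a constant.
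- We compute exactly how much of the deadline is due to collision avoidance. We also bound the optimal deadline within a factor $1/\cos2\epsilon$ under arbitrary bearing errors of size at most $\epsilon<\pi/4$.

Several ingredients are borrowed. Motion can be used to extract precise information from a quantizer [12], and the instants at which a quantizer switches provide exact measurements [13]. Intersections of bearing wedges are a standard description of uncertainty [14]. Integrals of a reciprocal speed are the usual expression for settling times [15], [11]. Our main step is to prove a sharp speed limit for the distance to the nearest target position that the readings have not yet excluded.

## II. PRELIMINARIES

### A. Useful Lemmas

We call $t>0$ a *record time* of a function $g$ if $g(s)<g(t)$ for all $s\in[0,t)$.

**Lemma 2.1.** Let $g$ be locally absolutely continuous and let $G(t)=\max_{[0,t]}g$. Then $G$ is locally absolutely continuous. Almost every $t$ with $\dot G(t)>0$ is a record time of $g$ and satisfies $\dot g(t)=\dot G(t)$.

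*Proof.* We have $0\le G(t)-G(s)\le\int_s^t|\dot g|$ for $s<t$. If $\dot G(t)>0$, then $g(s)\le G(s)<G(t)$ for all $s<t$, so $g(t)=G(t)$. Thus $G-g\ge0$ has a minimum at $t$, and the two derivatives agree if both exist. ∎

Throughout, $K:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. For a constant $c>0$, define
$$
\tau(r)=c\int_0^r\frac{\mathrm dl}{K(l)},\qquad r\in[0,\infty]. \tag{2}
$$

**Lemma 2.2** (Bihari's inequality). Let $S\ge0$ be continuous on an interval starting at $0$, and suppose that on this interval
$$
S(t)\le \ell(t):=\frac1c\int_0^tK(S(s))\,\mathrm ds. \tag{3}
$$
Then $\tau(S(t))\le t$.

*Proof.* We have $\frac{\mathrm d}{\mathrm dt}\tau(\ell)=K(S)/K(\ell)\le1$, so $\tau(S)\le\tau(\ell)\le t$. ∎

### B. Background and Notations

The agent obeys $\dot y=u$ in $\mathbb R^2$ with $y(0)=0$, and the target is at $x$. We write $d=\|x-y\|$ and $\varphi=(x-y)/d$, and denote the angle of $\varphi$ by $\theta$. A bar denotes clockwise rotation by $\pi/2$, so that $d\,\dot\theta=\bar\varphi^\top u$.

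**Sensor.** Known unit vectors $v_1,\dots,v_N$, fixed in the world frame and indexed cyclically, divide the plane into sectors
$$
C_j=\{pv_j+qv_{j+1}:p,q\ge0\}.
$$
Sector $C_j$ has angle $\alpha_j$ and unit bisector $e_j$, which serves as the reported bearing. Let $\alpha=\max_j\alpha_j$. The *reading* is
$$
\sigma(x-y)=\{j:x-y\in C_j\}.
$$
It has two elements on an edge between sectors. Any tie-breaking rule gives the controller no more information than this.

We measure the initial distance by
$$
\rho(pv_j+qv_{j+1})=p+q,\qquad p,q\ge0.
$$
It satisfies
$$
\|z\|\le\rho(z)\le\|z\|/\cos(\alpha/2). \tag{4}
$$

**Controllers.** A *controller* assigns to each target $x\ne0$ a locally absolutely continuous path $y_x$ on $[0,\infty)$ and an estimate $\hat x_x(t)$. A target $x'$ is *consistent with $x$ before $t>0$* if
$$
\sigma(x'-y_x(s))=\sigma(x-y_x(s))\quad\text{for all }s<t.
$$
We require only causality: in that case $y_{x'}=y_x$ on $[0,t]$ and $\hat x_{x'}=\hat x_x$ on $[0,t)$. Arbitrary memory, switching, and time-varying gains are allowed.

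**Tangential speed.** We treat two speed limits, each imposed for every target at almost every time.

| Limit | Requirement | Constant in (2) |
|---|---|---|
| (A), actual | $\lvert\bar\varphi^\top u\rvert\le K(\rho(x))$ whenever $d>0$ | $c=\sin\alpha$ |
| (C), commanded | $\lvert\bar e_j^\top u\rvert\le K(\rho(x))$ whenever the reading is $\{j\}$ | $c=\sin(\alpha/2)$ |

The agent does not know $\rho(x)$. The function $K$ describes how its peak tangential speed may grow with the initial distance.

Limit (A) bounds the physical quantity $d\,|\dot\theta|$. Limit (C) bounds the tangential gain. In particular, (1) fed with the reported bearing satisfies (C) with $K\equiv k_\omega$. Since (C) imposes nothing on edges, this includes sliding motions.

Fix one of the two limits. A controller is *admissible* if it satisfies that limit and $y_x(t)\ne x$ for all $x$ and $t$.

### C. Problem Statements

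Given a radius $d^*>0$ and a rate $\omega^*>0$, the *settling time* $T(x)$ is the infimum of the times after which
$$
\hat x(t)=x,\qquad d(t)=d^*,\qquad\dot\theta(t)=\omega^*
$$
hold permanently.

**Problem 2.1 (Shortest Deadline).** For $R\in(0,\infty]$, determine
$$
T^*(R)=\inf_{\text{admissible controllers}}\ \sup_{\rho(x)\le R}T(x).
$$
The value $T^*(\infty)$ is the infimum of the achievable predefined times.

**Problem 2.2 (Optimal Design).** Design admissible controllers that do not know $R$ and come arbitrarily close to $T^*(R)$ for all $R$ simultaneously.

## III. PROPOSED ALGORITHM

### A. Target Estimator

Choose a clearance $h\in(0,d^*]$ and put $\Delta=ch/K(0)$. Let $j$ be the smallest index in the first reading, and write $v=v_j$ and $v'=v_{j+1}$. Let $s$ be the total distance covered so far in Steps 2 and 4 below, and set
$$
V(s)=\frac1c\,K\big(\max\{s-3h,0\}\big).
$$

1. Back away with $u=-(h/\Delta)(v+v')$ for a time $\Delta$.
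2. Move with $u=V(s)\,v$ until the reading differs from $\{j\}$.
3. Repeat Step 1.
4. Move with $u=V(s)\,v'$ until the reading differs from $\{j\}$.

The estimate is $0$ until Step 4 ends. At that instant it is set permanently to
$$
\hat x=y+hv. \tag{5}
$$
After the first reading, the maneuver uses a single binary signal: whether the target is still inside its original sector.

### B. Circumnavigation Controller

5. Move in a straight line to the circle of radius $d^*$ about $\hat x$, taking time $\Delta$. The direction is $-v$ under (A) and $-(v+v')$ under (C).
6. From then on, apply $u=\omega^*\,\overline{(\hat x-y)}$.

## IV. SETTLING-TIME ANALYSIS

The analysis has three parts. Section IV-A bounds the progress of an arbitrary admissible controller up to the time $\mathcal T_1$ at which the target first reaches a sector edge. Section IV-B continues this bound past $\mathcal T_1$ for equal sectors. Section IV-C matches the bounds with the proposed algorithm. We use the following standing assumptions.

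**Assumption 4.1.** The target is stationary and $d(0)>0$.

**Assumption 4.2.** The widest sector satisfies $\alpha\le\pi/2$.

**Assumption 4.3.** The desired orbit respects the speed limit, that is, $K(0)\ge\omega^*d^*$.

### A. Preliminary Results

Fix an admissible controller, a sector $C$ of angle $\alpha$ with unit edges $v,v'$, and a target $x\in C$. Write the point $pv+qv'$ as $(p,q)$, so that $x=(p_x,q_x)$ and $y(t):=y_x(t)=(p(t),q(t))$. Define
$$
P(t)=\max_{[0,t]}p,\qquad Q(t)=\max_{[0,t]}q,\qquad S=P+Q,
$$
and define $\ell$ from $S$ as in (3). Note that $P,Q\ge0$.

Let $\mathcal T_1\in[0,\infty]$ be the first time at which $x-y\notin\operatorname{int}C$. For $t<\mathcal T_1$, every target in
$$
\mathcal F(t)=\{(p',q'):p'>P(t),\ q'>Q(t)\} \tag{6}
$$
gives the same readings as $x$ on $[0,t]$. The infimum of $\rho$ over $\mathcal F(t)$ is $S(t)$.

The first lemma says that the agent must respect the speed limit of every target it has not excluded.

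**Lemma 4.1.** Let $t>0$ be a Lebesgue point of $u$, and let $x'\ne y(t)$ be consistent with $x$ before $t$.

- Under (A), the component of $u(t)$ perpendicular to $x'-y(t)$ has magnitude at most $K(\rho(x'))$.
- Under (C), if the reading at $t$ is $\{j\}$, then $|\bar e_j^\top u(t)|\le K(\rho(x'))$.

*Proof.* By causality, $y_{x'}=y$ on $[0,t]$, so the limit for $x'$ holds almost everywhere on $[0,t]$. Near $t$, the direction in which it is imposed is continuous under (A) and constant under (C). Average over $[t-\eta,t]$ and let $\eta\downarrow0$. ∎

The second lemma expresses collision avoidance.

**Lemma 4.2.** No $t\in(0,\mathcal T_1)$ is a record time of both $p$ and $q$.

*Proof.* Otherwise $x'=y(t)$ is nonzero and $x'-y(s)\in\operatorname{int}C$ for all $s<t$. Hence $x'$ is consistent with $x$ before $t$. Causality gives $y_{x'}(t)=x'$, which is a collision. ∎

**Lemma 4.3.** Under either limit, $S\le\ell$ on $[0,\mathcal T_1)$.

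*Proof.* **Case (A).** We work at almost every $t$. Suppose $\dot Q(t)>0$. By Lemma 2.1, $q(t)=Q(t)$ and $\dot q(t)=\dot Q(t)$. Consider the targets
$$
x'=(P(t)+\eta,\ Q(t)+\eta^2)\in\mathcal F(t).
$$
As $\eta\downarrow0$, the direction of $x'-y(t)$ tends to $v$, and $\rho(x')\to S(t)$. The component of $u=\dot p\,v+\dot q\,v'$ perpendicular to $v$ has magnitude $|\dot q|\sin\alpha$. Lemma 4.1 therefore gives $c\,\dot Q\le K(S)$.

By symmetry, $c\,\dot P\le K(S)$. By Lemmas 2.1 and 4.2, at most one of $\dot P,\dot Q$ is positive at almost every time. Hence $\dot S\le\dot\ell$, and the claim follows by integration.

**Case (C).** The component of $u$ perpendicular to the bisector has magnitude $|\dot p-\dot q|\sin(\alpha/2)$. Applying Lemma 4.1 to targets approaching the vertex of (6) gives
$$
|\dot p-\dot q|\le\dot\ell\quad\text{almost everywhere}. \tag{7}
$$

We first show that $p+q\le\ell$. If $p+q-\ell$ takes a positive value, let $t$ be the first time it takes that value. For every $s<t$,
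$$
\begin{aligned}
[p(t)-p(s)]+[q(t)-q(s)]&>\ell(t)-\ell(s)\\
&\overset{(7)}{\ge}\big|[p(t)-p(s)]-[q(t)-q(s)]\big|.
\end{aligned}
$$
Both bracketed increments are then positive, contradicting Lemma 4.2.

Now let $s\le s'\le t$. Then
$$
\begin{aligned}
2[p(s)+q(s')]&=(p+q)(s)+(p+q)(s')+\big[(p-q)(s)-(p-q)(s')\big]\\
&\overset{(7)}{\le}\ell(s)+\ell(s')+[\ell(s')-\ell(s)]\le2\ell(t).
\end{aligned}
$$
The same holds with $p$ and $q$ exchanged. Maximizing over the two times gives $P(t)+Q(t)\le\ell(t)$. ∎

If $\mathcal T_1$ is finite, the inequality $S\le\ell$ also holds at $\mathcal T_1$, by continuity or trivially when $\mathcal T_1=0$.

### B. Generalization

At time $\mathcal T_1$ the agent obtains one exact bearing. We show that, for equal sectors, this does not allow $S$ to grow any faster.

Suppose all sectors have angle $\alpha$ and $\mathcal T_1<\infty$. Since $y(\mathcal T_1)\ne x$, we may label the edges so that
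$$
p(\mathcal T_1)=p_x,\qquad q(\mathcal T_1)<q_x.
$$
Let $L$ be the line $\{p=p_x\}$, which passes through $x$ in direction $v'$. Let $C'$ be the other sector with edge $v'$. It is the mirror image of $C$ in that edge. Let $\mathcal T_2>\mathcal T_1$ be the first later time, possibly infinite, at which $x-y\notin\operatorname{int}(C\cup C')$.

On $[\mathcal T_1,\mathcal T_2)$ we *fold* the path: whenever $x-y(t)\notin C$, we replace $y(t)$ by its mirror image in $L$. From now on, $p,q,P,Q,S,\ell$ refer to the folded path. This path is locally absolutely continuous and satisfies $p\le p_x=P$ and $q<q_x$ on this interval.

Reflection in $L$ fixes every target on $L$ and exchanges the two sectors. Hence, for $t\in[\mathcal T_1,\mathcal T_2)$, every target in
$$
\mathcal F(t)=\{(p_x,q'):q'>Q(t)\} \tag{8}
$$
gives the same readings as $x$ along the actual path on $[0,t]$.

Near any time with $p(t)<p_x$, the folded path is either the actual path or its mirror image. At such times, Lemma 4.1 therefore applies to the folded path and the targets (8).

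**Lemma 4.4.** No record time $t\in(\mathcal T_1,\mathcal T_2)$ of $q$ satisfies $p(t)=p_x$.

*Proof.* At such a time the agent is on $L$, at the nonzero point $x'=(p_x,q(t))$. This point belongs to $\mathcal F(s)$ for every $s\in[\mathcal T_1,t)$, so it is consistent with $x$ before $t$. As in Lemma 4.2, the agent would collide with the target $x'$. ∎

**Lemma 4.5.** For equal sectors and under either limit, $S\le\ell$ on $[0,\mathcal T_2)$.

*Proof.* The claim holds up to $\mathcal T_1$ by Lemma 4.3. Afterwards $P=p_x$ is constant.

**Case (A).** At almost every $t>\mathcal T_1$ with $\dot Q(t)>0$, Lemmas 2.1 and 4.4 give $q=Q$, $\dot q=\dot Q$, and $p<p_x$. The direction from the folded position to $(p_x,Q+\eta)$ then tends to $v$ as $\eta\downarrow0$. Lemma 4.1 yields $c\,\dot Q\le K(S)$, and so $\dot S\le\dot\ell$.

**Case (C).** Applying Lemma 4.1 to the targets (8) shows that (7) holds almost everywhere on $\{t:p(t)<p_x\}$. Introduce
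$$
H=2p_x-p+q\ \ge\ p_x+q.
$$
We have $H(\mathcal T_1)\le S(\mathcal T_1)\le\ell(\mathcal T_1)$. Suppose $H-\ell$ takes a positive value on $(\mathcal T_1,\mathcal T_2)$, and let $t$ be the first time in this interval at which it takes that value.

If $p(t)<p_x$, then (7) makes $H-\ell$ nonincreasing near $t$, contradicting the choice of $t$. Thus $p(t)=p_x$ and $H(t)=p_x+q(t)$. Since $\ell$ is increasing,
$$
\begin{aligned}
p_x+q(s)&\le H(s)<H(t), && \mathcal T_1\le s<t,\\
p_x+q(s)&\le S(\mathcal T_1)\le\ell(t)<H(t), && 0\le s\le\mathcal T_1.
\end{aligned}
$$
So $t$ is a record time of $q$, contradicting Lemma 4.4.

Therefore $p_x+q\le H\le\ell$ on $[\mathcal T_1,\mathcal T_2)$. Taking running maxima and using $S(\mathcal T_1)\le\ell(\mathcal T_1)$ gives $S\le\ell$. ∎

### C. Main Results

All results below hold under Assumptions 4.1–4.3. Unless a limit is named, they hold under both.

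**Theorem 4.1.** The algorithm of Section III is admissible. For every target, it keeps $d(t)\ge\min\{d(0),h\}$ and satisfies
$$
T(x)\le\tau(\rho(x))+\frac{6ch}{K(0)}.
$$

*Proof.* In the basis $v,v'$ of Section III, Steps 1–4 move the vector $x-y$ along the segments
$$
(p_x,q_x)\to(p_x+h,\,q_x+h)\to(0,\,q_x+h)\to(h,\,q_x+2h)\to(h,\,0).
$$
Hence (5) is exact, and Steps 5 and 6 produce the desired orbit.

Steps 2 and 4 cover the total distance $\rho(x)+3h$. Together they last
$$
\int_0^{\rho(x)+3h}\frac{\mathrm ds}{V(s)}=3\Delta+\tau(\rho(x)).
$$
Steps 1, 3 and 5 add $3\Delta$, which proves the time bound.

The distance $d$ does not decrease in Steps 1, 3 and 5. In Steps 2 and 4, both coordinates of $x-y$ are nonnegative and one is at least $h$. Since $v^\top v'\ge0$, this gives $d\ge h$.

It remains to check the speed limit.

- In Steps 2 and 4, $\|u\|\le K(\rho(x))/c$. The velocity makes an angle of at most $\alpha$ with $\varphi$ and at most $\alpha/2$ with $e_j$. This gives (A) or (C), respectively.
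- In Steps 1 and 3, $u$ is parallel to $e_j$, so (C) holds. Under (A), the tangential speed is at most $(K(0)/c)\,2\cos(\alpha_j/2)\sin(\alpha_j/2)\le K(0)$.
- In Step 5, the relevant tangential speed is zero.
- In Step 6, $\|u\|=\omega^*d^*\le K(0)$. ∎

**Theorem 4.2.** For every $R\in(0,\infty]$,
$$
\boxed{\,T^*(R)=c\int_0^R\frac{\mathrm dl}{K(l)}\,}.
$$
Moreover, for every admissible controller and every $t<\tau(\infty)$, both $\|\hat x(t)-x\|$ and $d(t)$ are unbounded as functions of the target.

*Proof.* Letting $h\downarrow0$ in Theorem 4.1 gives $T^*(R)\le\tau(R)$.

Conversely, fix an admissible controller and times $0\le t<t'<\tau(R)$. Put $r=\tau^{-1}(t')<R$, and take a target in a widest sector with $p_x,q_x>r$.

If $\mathcal T_1\le t'$, then $S(\mathcal T_1)\ge\min\{p_x,q_x\}>r$. But Lemmas 4.3 and 2.2 give $\tau(S(\mathcal T_1))\le\mathcal T_1\le\tau(r)$, a contradiction. Hence $\mathcal T_1>t'$, and the same lemmas give $S(t')\le r$.

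All targets in $\mathcal F(t')$ produce the same position and estimate at time $t$. This set is unbounded, which proves the last assertion. Since $S(t')<R$, it also contains two distinct targets with $\rho\le R$. The estimate at time $t$ is wrong for one of them, whose settling time is therefore at least $t$. Letting $t\uparrow\tau(R)$ completes the proof. ∎

Theorems 4.1 and 4.2 solve Problems 2.1 and 2.2. Only the widest sector enters the formula, so equal sectors minimize $T^*(\infty)$ for a given $N$. For them, the obstruction applies to every target.

**Theorem 4.3.** Suppose the sectors are equal. Fix any admissible controller, any target $x$, and any $t<\tau(\rho(x))$. Then all targets on some half-line starting at $x$ give the same readings on $[0,t]$, and
$$
\rho(x-y(t))\ge\rho(x)-\tau^{-1}(t). \tag{9}
$$
Consequently, every target satisfies
$$
T(x)\ge\tau(\rho(x))-\frac{\sqrt2\,c\,d^*}{K(0)}.
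$$

*Proof.* Set $\mathcal T_2=\infty$ if $\mathcal T_1=\infty$. Lemmas 4.3, 4.5 and 2.2 give $\tau(S(s))\le s$ for all $s<\mathcal T_2$.

If $\mathcal T_2$ is finite, then $q(s)\to q_x$ as $s\uparrow\mathcal T_2$. Hence $S(s)\to\rho(x)$, and $\mathcal T_2\ge\tau(\rho(x))$. So $t<\mathcal T_2$ in all cases, and $\mathcal F(t)$ contains the half-line $\{x+\lambda v':\lambda\ge0\}$.

Folding preserves $\rho(x-y)$. Therefore
$$
\rho(x-y(t))=\rho(x)-p(t)-q(t)\ge\rho(x)-S(t),
$$
which gives (9).

Finally, if $T(x)<t<\tau(\rho(x))$, then $\rho(x-y(t))\le\sqrt2\,d^*$ by (4). The last claim follows from (9), because $\tau$ is Lipschitz with constant $c/K(0)$. ∎

For a constant tangential gain, this gives an exact statement in Euclidean distance.

**Corollary 4.1.** Consider $N\ge4$ equal sectors and limit (C) with $K\equiv k_\omega$. Then
$$
\inf_{\text{admissible controllers}}\ \sup_{\|x\|\le R}T(x)=\frac{R\tan(\pi/N)}{k_\omega}.
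$$
In particular, no estimator and no radial law $f$ can make (1), fed with these readings, both collision-free and predefined-time convergent for all targets.

*Proof.* The upper bound follows from Theorem 4.1 and (4). For the lower bound, take $x$ on a bisector with $\|x\|<R$, so that $\rho(x)=\|x\|/\cos(\pi/N)$. By Theorem 4.3 and causality, at each time before $\tau(\rho(x))$ some other target in the disc produces the same estimate. Now let $\|x\|\uparrow R$. ∎

The next result isolates the cost of avoiding the target.

**Theorem 4.4.** If the agent may touch the target, then $T^*(R)$ becomes $\tau(R)/2$ under (A), and $0$ under (C).

*Proof.* Under (A), the bounds $c\dot P\le K(S)$ and $c\dot Q\le K(S)$ in Lemma 4.3 do not use collision avoidance. They give $S\le2\ell$. The proof of Theorem 4.2, with $c/2$ in place of $c$, then gives the lower bound $\tau(R)/2$.

For the upper bound, move with $u=c^{-1}K(\rho(y))(v+v')$ while the reading is $\{j\}$. This respects (A), by the computation for Step 1 and because $\rho(y)\le\rho(x)$. It takes time $\tau(2\min\{p_x,q_x\})/2\le\tau(\rho(x))/2$.

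The agent is now at the target or knows the exact line of sight. In the latter case, follow that line with the distance traveled obeying $\dot s=(1+s^2)/\eta$. Contact occurs within time $\pi\eta/2$, and is detected because the reading then contains every index. Move radially to the orbit in time $\eta$, and let $\eta\downarrow0$.

Under (C), the same path may be traversed at any speed, with the departure made along a bisector. Using $\dot s=(1+s^2)/\eta$ on the first leg as well gives the value $0$. ∎

Finally, we allow arbitrary bounded errors. Let the measured bearing $\varphi_m$ be $\varphi$ rotated by a measurable angle $n(t)$, where $|n(t)|\le\epsilon$ and $0<\epsilon<\pi/4$. Put $\alpha=2\epsilon$, replace $\rho(x)$ by $\|x\|$ in the speed limits, and take (C) relative to $\varphi_m$. A controller must now be causal in $\varphi_m$ and admissible for every error signal.

**Theorem 4.5.** Fix a tolerance $h\in(0,d^*)$. Let $T_\epsilon$ be the infimum of the times after which some admissible controller, for all targets and errors, keeps $\|\hat x-x\|\le h$ and circles $\hat x$ at radius $d^*$ and rate $\omega^*$. Then
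$$
\tau(\infty)\le T_\epsilon\le\frac{\tau(\infty)}{\cos2\epsilon}.
$$

*Proof.* **Part I (lower bound).** Fix a sector $C$ of angle $2\epsilon$. Let the sensor report the bisector of $C$ until $x-y$ first leaves $\operatorname{int}C$, and the exact bearing afterwards. Its error is at most $\epsilon$, and $K(\|x\|)\le K(\rho(x))$ on $C$.

Section IV-A and the lower bound in Theorem 4.2 use only the motion before this exit, so they apply unchanged. Hence the estimation error is unbounded over targets at every $t<\tau(\infty)$.

**Part II (upper bound).** We use classical pursuit with a constant lead angle $\beta\in(\epsilon,\pi/2-\epsilon)$. Put $\gamma=\cos(\beta+\epsilon)$. Let $c_\beta=\sin(\beta+\epsilon)$ under (A) and $c_\beta=\sin\beta$ under (C). With $s$ the distance traveled, apply
$$
u=W(\cos\beta\,\varphi_m+\sin\beta\,\bar\varphi_m),\qquad W=K(\gamma s)/c_\beta.
$$
While $d>0$,
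$$
\dot d=-W\cos(\beta-n)\le-\gamma W,\qquad d\,\dot\theta=W\sin(\beta-n).
$$
Thus $\gamma s\le\|x\|$, and the speed limit holds. The elapsed time is at most
$$
\frac{c_\beta}{\gamma}\int_0^{\|x\|}\frac{\mathrm dl}{K(l)}. \tag{10}
$$
If this motion continued, $d$ would tend to zero. Then $\theta$ would tend to infinity, since $\dot\theta\ge\sin(\beta-\epsilon)\,|\dot d|/d$.

Stop at the infimum $t_0$ of the times $t$ for which some $t'<t$ satisfies
$$
\varphi_m(t)^\top\varphi_m(t')\le0,\qquad\|y(t)-y(t')\|\le h\cos2\epsilon. \tag{11}
$$
This happens before contact. Indeed, the spiral contains pairs of points with opposite true bearings arbitrarily near the target, and their measured bearings differ by at least $\pi-2\epsilon>\pi/2$.

Conversely, under (11) the true bearings differ by at least $\pi/2-2\epsilon$, so $\|y(t)-y(t')\|\ge d(t)\cos2\epsilon$. By continuity, $0<d(t_0)\le h$. Set $\hat x=y(t_0)$.

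It remains to reach the circle of radius $d^*$ about $\hat x$.

- Under (C), retreat along $-\varphi_m$. The commanded tangential speed is zero and $\dot d\ge\|u\|\cos\epsilon$, so this can be done arbitrarily fast.
- Under (A), retreat in the fixed direction $-\varphi_m(t_0)$, which increases $d$. At distance $r$ from $\hat x$, use the speed $K(0)\max\{1,r/h-1\}$. The line of motion passes within $h$ of $x$, and $d\ge r-h$. The tangential speed is therefore at most $\|u\|\min\{1,h/d\}\le K(0)$. This takes time at most $h\,(2+\ln(d^*/h))/K(0)$.

The orbit avoids the target because $h<d^*$. A controller for a smaller tolerance also meets the given one, so we may let $h\downarrow0$. Letting $\beta\downarrow\epsilon$ in (10) completes the proof. ∎

**Remark 4.1.** For sector sensors, replacing $K(\rho(x))$ by $K(\|x\|)$ puts the optimal predefined time between $\tau(\infty)$ and $\tau(\infty)/\cos(\alpha/2)$. This follows from (4) by applying Theorem 4.2 to $K(l)$ and to $K(l\cos(\alpha/2))$.

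## V. NUMERICAL EXAMPLES

The following values are evaluations of the formulas above. We use the parameters of the simulation in [6]: $k_\omega=5$ m/s, $d^*=2$ m, and a localization deadline of $0.2$ s.

The lower bound in Corollary 4.1 uses only the estimate, so it also applies to localization alone. The supremum of the initial distances up to which this deadline can be guaranteed is therefore $0.2\,k_\omega\cot(\pi/N)$.

| Sectors $N$ | Sector angle | Limiting distance |
|---|---|---|
| 16 | $22.5^\circ$ | 5.03 m |
| 36 | $10^\circ$ | 11.43 m |
| 360 | $1^\circ$ | 114.6 m |

The simulation in [6] starts $8.49$ m from the target. Covering that radius with an admissible controller requires at least 27 equal sectors. This does not conflict with the analysis in [6], where bearings are exact.

A growing tangential gain removes the distance limit. Take $N=360$, limit (C), and $K(l)=k_\omega(1+(l/l_0)^2)$ with $l_0=70$ m. Then
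$$
T^*(\infty)=\frac{\pi l_0\sin(0.5^\circ)}{2k_\omega}\approx0.192\text{ s}.
$$
With $h=0.5$ m, the proposed algorithm settles within $0.198$ s from every initial distance. With $h=d^*$, it settles within $0.213$ s, and an agent that starts outside the orbit never enters it. As in [6], these guarantees rely on a model with no bound on the radial speed.

## VI. CONCLUDING REMARKS

This paper determines the shortest predefined time for deterministic, collision-free circumnavigation of a stationary planar target with a fixed sector sensor. The answer is a factor set by the widest sector, multiplied by the integral of the reciprocal tangential speed limit. Quantization still permits exact localization, but a deadline that holds for all targets requires the tangential speed to grow faster than linearly with the initial distance.

Open directions include the exact constant in Theorem 4.5, pixel arrays in three dimensions, sampled readings, and drifting targets.
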